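# How Many Features Does a Regularized Large Margin Classifier Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regularized linear classifier may put weight on all of its $n$ features. We ask how many of them it needs. We allow any set of instances, and any constraint on the weights that stays satisfied when weights shrink in absolute value. Let $D$ be the largest number of instances that the constrained classifiers shatter with a fixed constant fraction of the margin. We prove that every constrained classifier can be replaced by a linear classifier with $O(D+1)$ features that preserves its large margin predictions, except on a quarter of any given distribution. The replacement is computed in polynomial time from $O(D+1)$ unlabeled instances. On a finite instance set, a median of $O(\log(1/\epsilon))$ such classifiers lowers the quarter to $\epsilon$. The bound $O(D+1)$ does not depend on $n$. For every constraint and instance set, it is optimal up to a factor $O(\log n)$ and the constant in the margin. As a consequence, one online learner, which is not computationally efficient, makes $O((D+1)\log(2nB))$ mistakes on separable data under all such constraints at once. Here features are bounded by 1, the margin is 1, and weights are bounded by $B\ge1$. This mistake bound extends to drifting targets.

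**Keywords:** Feature selection, regularization, margins, online learning, non-stationary environments.

## 1 Introduction

In text categorization and activity recognition, a classifier is trained on a very large number of candidate features, and one would like it to consult only a few. The usual way to control such a classifier is to regularize its weights. This limits the number of examples needed for learning, but the learned weights may all be nonzero.

Shen and Dietterich [19] argued that regularization also selects features. They added L2 and L1 constraints to passive-aggressive learning and proved mistake bounds that survive the deletion of weights whose squares have a small sum. In their experiments, the L2-constrained learner tolerated the removal of most features. Their theorems do not say how many features remain. Bounds on that number are known, by separate arguments, for L1-bounded weights [18], for L2-bounded weights and instances [6], and for data of low rank [17]. These results leave open whether feature selection belongs to particular norms or to regularization itself.

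We show that it belongs to every constraint that stays satisfied when weights shrink in absolute value. Examples include the $L_p$ balls, the elastic net, group norms, bounds on the number of nonzero weights, and intersections of these. The number of features needed is at most a constant times the *shattering dimension* at a constant fraction of the margin, which is the quantity that governs sample complexity. We assume nothing about the instances, and the total number of features does not enter. A counting argument gives a lower bound that matches up to a factor $O(\log n)$ and the constant in the margin.

The result also settles how much harder online learning is than batch learning for these constraints. With unlimited computation, the optimal number of mistakes equals the shattering dimension, up to the constant in the margin and a logarithm of the dimension and the weight scale. Thus three measures of a regularizer agree to this accuracy: the features it needs, the examples it needs, and the mistakes it permits. The mistake bound also covers drifting targets, under any drift model that restricts only the magnitudes of the weight changes.

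Section 2 gives definitions and discusses earlier work. Section 3 presents the pruning algorithm and its analysis. Section 4 compares pruning methods under an L2 constraint. Section 5 applies the result to online learning, and Section 6 lists open questions.

## 2 Regularizers, Margins and Shattering

A weight vector $w\in\mathbb R^n$ predicts $+1$ on an instance $x$ if $w\cdot x>0$, and $-1$ otherwise. Its *margin* on an example $(x,y)$ is $y(w\cdot x)$, and $\|w\|_0$ is its number of nonzero weights. Let
$$\mathrm{Box}(u)=\{w:\ |w_i|\le|u_i|\text{ for all }i\}.$$
A set $U$ of weight vectors is *solid* if $\mathrm{Box}(u)\subseteq U$ for every $u\in U$. Any regularizer that is nondecreasing in each $|w_i|$ has solid sublevel sets. Convexity is not required.

We say that $U$ *shatters* $x_1,\dots,x_r$ with margin $\gamma>0$ if, for every $y\in\{\pm1\}^r$, some $w\in U$ has $y_j(w\cdot x_j)\ge\gamma$ for all $j$. Let $D(U,X,\gamma)$ be the largest such $r$ among instances from a set $X$. Shattered instances are linearly independent, so $D(U,X,\gamma)\le n$. This dimension determines the sample complexity of large margin learning up to logarithmic factors [1, 2].

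We abbreviate $D(\mathrm{Box}(u),X,\gamma)$ to $D(u,X,\gamma)$. If $U$ is solid and $u\in U$, then $D(u,X,\gamma)\le D(U,X,\gamma)$. We therefore state our upper bounds for $D(u,X,\gamma)$.

Solidity cannot be dropped. Let $X$ be the standard basis, and let $U$ be the segment joining the all-ones vector to its negative. Then $D(U,X,1)=1$, yet reproducing the predictions of the all-ones vector on three quarters of $X$ takes $3n/4$ nonzero weights.

Deleting small weights is not enough. Suppose a product review always uses a whole group of related words together. An L2 penalty spreads the weight evenly over the group, so each word looks unimportant. Yet one word, given the weight of the group, would do the same job. A good pruning rule must sample from such groups and then refit.

The next lemma shows how the dimension captures the familiar cases.

LEMMA 2.1. *Suppose $\|x\|_2\le R_2$ and $\|x\|_\infty\le R_\infty$ on $X$. Then $D(u,X,\gamma)$ is at most each of*
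$$\Big(\frac{\|u\|_2R_2}{\gamma}\Big)^2,\qquad \Big(\frac{\|u\|_1R_\infty}{\gamma}\Big)^2,\qquad \frac{3\|u\|_1R_2}{\gamma},\qquad \|u\|_0,\qquad \dim\operatorname{span}X .$$

*Proof.* Let $x_1,\dots,x_r$ be shattered, and put $a_i=(u_ix_{1i},\dots,u_ix_{ri})$. For $b\in\mathbb R^r$, the labels $\operatorname{sign}(b_j)$ give $\gamma\|b\|_1\le\sum_i|a_i\cdot b|$. Let $b=Pg$, where $g$ is standard Gaussian and $P$ projects onto the orthogonal complement of a subspace $E$. Taking expectations and using $\sqrt{P_{jj}}\ge P_{jj}$,
$$\gamma\,(r-\dim E)\le\sum_i\operatorname{dist}(a_i,E).$$
The choice $E=\{0\}$ gives the first two bounds, and the span of all the $a_i$ gives the last two.

For the third, put $\rho=\|u\|_1R_2/\gamma$, and let $E$ be spanned by the at most $\rho$ vectors $a_i$ with $|u_i|>\gamma/R_2$. The squares of the other weights sum to at most $\|u\|_1\gamma/R_2$. Cauchy–Schwarz gives $r-\rho\le\sqrt{\rho r}$, so $r\le3\rho$. ∎

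Earlier sparsity bounds correspond to single entries of this list. Shalev-Shwartz, Srebro and Zhang [18] use Maurey's sampling argument for the second entry. The estimator of Clarkson, Hazan and Woodruff [6] gives the first. Paul, Magdon-Ismail and Drineas [17] select a number of features proportional to the rank or to the number of support vectors. They also preserve the normalized margin, which we do not attempt. We know of no earlier bound in terms of the shattering dimension itself.

## 3 The Feature Selection Effect of Solid Constraints

### 3.1 The Pruning Algorithm.

The input is a weight vector $u$, a tolerance $\gamma$, and unlabeled instances $x_1,\dots,x_m$. Let $Z$ be the $m\times n$ matrix with entries $u_ix_{ji}/\gamma$, and let $a_1,\dots,a_n$ be its columns. The vector of scaled scores is $Z\mathbf 1$. For positive numbers $s_1,\dots,s_n$, define
$$K=I+\sum_i\frac{a_ia_i^\top}{s_i},\qquad \tau_i=\frac{a_i^\top K^{-1}a_i}{s_i},\qquad s^S=\prod_{i\in S}s_i .$$

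1. Start with $s_i=1/n$ for all $i$. While some $i$ has $\tau_i>s_i$, double that $s_i$.
2. Draw a set $S$ of features with probability
$$P(S)=\frac{\det(Z_S^\top Z_S)}{s^S\det K},$$
where $Z_S$ consists of the columns in $S$ and the empty determinant is 1.
3. Let $h$ minimize $\|Zh-Z\mathbf 1\|_2$ among vectors supported on $S$. Output $v$ with $v_i=h_iu_i$.

Step 1 computes a ridge version of the L1 Lewis weights [7]. The equation $s_i=\tau_i$ is also the stationarity condition of the automatic relevance determination penalty [21]. Step 2 draws from a determinantal point process, which takes polynomial time [12].

We call $d=\sum_is_i$, evaluated at the end of Step 1, the *cost* of the sample.

LEMMA 3.1. *Step 1 stops after at most $n\lceil\log_2n\rceil$ doublings. At the end, $\tau_i\le s_i$ for all $i$, and every symmetric matrix $\Gamma$ with $0\preceq\Gamma\preceq I$ satisfies*
$$d\le1+4\Big(\operatorname{tr}(I-\Gamma)+\sum_i\|\Gamma a_i\|_2\Big).$$

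*Proof.* By the Sherman–Morrison formula, $\tau_i=q_i/(s_i+q_i)$, where $q_i=a_i^\top(K-a_ia_i^\top/s_i)^{-1}a_i$. Since $\tau_i<1$, a number $s_i\ge1$ is never doubled. This bounds the number of steps.

The number $q_i$ does not depend on $s_i$ and is nondecreasing in the other $s_j$. Doubling $s_i$ at most halves $\tau_i$, so afterwards $\tau_i\ge s_i/4$. Doubling other coordinates preserves this inequality. Hence at the end $s_i\le1/n+4\tau_i$ for every $i$.

Let $H=I-K^{-1}=K^{-1}\sum_ia_ia_i^\top/s_i$. Then $\sum_i\tau_i=\operatorname{tr}H$ and $0\preceq H\preceq I$. Also $\|K^{-1}a_i\|_2^2\le a_i^\top K^{-1}a_i=s_i\tau_i\le s_i^2$. Therefore
$$\operatorname{tr}H=\operatorname{tr}((I-\Gamma)H)+\sum_i\frac{(\Gamma a_i)\cdot(K^{-1}a_i)}{s_i}\le\operatorname{tr}(I-\Gamma)+\sum_i\|\Gamma a_i\|_2 .\qquad∎$$

The cost bounds both the number of selected features and the squared error on the sample.

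LEMMA 3.2. *For every $S$ we have $P(S)\le s^S$. With expectations over Step 2,*
$$\mathbb E|S|\le d,\qquad \mathbb E\|Zh-Z\mathbf 1\|_2^2\le d,\qquad \mathbb E\|h\|_2^2\le n^2\|Z\mathbf 1\|_2^2 .$$

These follow from standard determinantal identities [8, 12], and the Appendix gives the derivation. It remains to bound the cost by the shattering dimension, and to pass from the sample to unseen instances.

### 3.2 Bounding the Cost.

Let $\mathcal Z=\{Zw:w\in[-1,1]^n\}$ be the set of scaled score vectors of $\mathrm{Box}(u)$. We compare the cost with the Gaussian version of the offset complexity of Liang, Rakhlin and Sridharan [14]:
$$\omega=\mathbb E\max_{f\in\mathcal Z}\Big(g\cdot f-\tfrac12\|f\|_2^2\Big),\qquad g\sim\mathcal N(0,I_m).$$

LEMMA 3.3. $d\le1+28\,\omega$.

*Proof.* The support function of $\mathcal Z$ is the seminorm $N(b)=\sum_i|a_i\cdot b|$. For $t>0$, let $\mu_t$ be the distribution on $\mathbb R^m$ with density proportional to $\exp(-\frac12\|b\|_2^2-tN(b))$. We will apply Lemma 3.1 to its covariance matrix.

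First we bound the mean of $N$. The function $\psi(t)=-\ln\mathbb E\,e^{-tN(g)}$ is concave, and $\psi'(t)=\mathbb E_{\mu_t}N$. We compare two of its values by a Gaussian shift, a device from the study of small ball probabilities [11]. Since $N$ is even, every fixed vector $f$ satisfies
$$\mathbb E\,e^{-N(g+f)}=e^{-\|f\|_2^2/2}\,\mathbb E\big[e^{-N(g)}\cosh(f\cdot g)\big]\ge e^{-\|f\|_2^2/2-\psi(1)} .$$

Let $g'$ be an independent copy of $g$, and let $f$ be the point of $\mathcal Z$ nearest to $g'$. Then $N(g'-f)=(g'-f)\cdot f$. Using $N(g+g')\le N(g'-f)+N(g+f)$, we obtain
$$\mathbb E\big[e^{-N(g+g')}\mid g'\big]\ge\exp\Big(-g'\cdot f+\tfrac12\|f\|_2^2-\psi(1)\Big).$$
The vector $g+g'$ is distributed as $\sqrt2g$. Averaging over $g'$ with Jensen's inequality gives $\psi(\sqrt2)\le\psi(1)+\omega$. By concavity,
$$\mathbb E_{\mu_{\sqrt2}}N=\psi'(\sqrt2)\le\frac{\omega}{\sqrt2-1}.\tag{3.1}$$

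Now let $b\sim\mu_{\sqrt2}$ and $\Gamma=\mathbb E\,bb^\top$. The density of $b$ is the standard Gaussian density times an even log-concave function. The Brascamp–Lieb inequality [4] therefore gives $\Gamma\preceq I$.

Next, the integral $\int\exp(-\frac12\|\lambda b\|_2^2-\sqrt2N(\lambda b))\,db$ is proportional to $\lambda^{-m}$. Differentiating at $\lambda=1$ gives $\mathbb E\|b\|_2^2+\sqrt2\,\mathbb EN(b)=m$, that is,
$$\operatorname{tr}(I-\Gamma)=\sqrt2\,\mathbb EN(b).$$

Finally, each $\xi=a_i\cdot b$ is symmetric and log-concave. Such a variable satisfies $\mathbb E\xi^2\le2(\mathbb E|\xi|)^2$ [3]. Hence
$$\sum_i\|\Gamma a_i\|_2\le\sum_i(a_i^\top\Gamma a_i)^{1/2}\le\sqrt2\,\mathbb EN(b).$$
Lemma 3.1 and (3.1) give $d\le1+8\sqrt2\,\omega/(\sqrt2-1)\le1+28\,\omega$. ∎

The next step uses only the shattering dimension. It needs no bound on the size of the scores.

LEMMA 3.4. *For every $\theta\in(0,1)$ there are $c,C>0$, depending only on $\theta$, with the following property. If $m\ge C\,(D(u,X,c\gamma)+1)$, then every sample $x_1,\dots,x_m$ from $X$ has cost $d\le\theta m$.*

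The proof, given in the Appendix, clips the scores and applies the entropy bound of Mendelson and Vershynin [15].

### 3.3 Pruning for Unseen Instances.

A union bound over all feature sets would cost a factor $\log n$ and would force $\theta$ to depend on $n$. We avoid this by showing that $P$ is dominated by a sum of distributions, each determined by a few instances. The argument is in the spirit of sample compression [16].

For a set $J$ of rows, let $Z_{J,S}$ be the submatrix with rows $J$ and columns $S$. For $|S|=|J|$, put
$$\mathrm{vol}(J)=\sum_{|S'|=|J|}|\det Z_{J,S'}|,\qquad \pi_J(S)=\frac{|\det Z_{J,S}|}{\mathrm{vol}(J)} .$$
Set $\pi_J(S)=0$ if $|S|\neq|J|$ or $\mathrm{vol}(J)=0$. Then $\pi_J$ has total mass at most 1 and depends only on the instances indexed by $J$.

LEMMA 3.5. *Every $S$ satisfies $P(S)\le e^{d/2}\sum_{|J|=|S|}\pi_J(S)$.*

*Proof.* Write $\Delta=\det K$. By the Cauchy–Binet formula,
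$$P(S)=\sum_{|J|=|S|}\frac{(\det Z_{J,S})^2}{s^S\Delta}.\tag{3.2}$$
Since $P(S)\le s^S$, every $J$ in this sum has $|\det Z_{J,S}|\le\sqrt\Delta\,s^S$.

All the terms of (3.2), over all $J$ and $S$, add up to 1. So Cauchy–Schwarz gives
$$\mathrm{vol}(J)^2\le\Big(\sum_{|S|=|J|}\frac{(\det Z_{J,S})^2}{s^S}\Big)\Big(\sum_Ss^S\Big)\le\Delta\prod_i(1+s_i)\le\Delta e^d .$$
Each term of (3.2) is therefore at most
$$\frac{|\det Z_{J,S}|}{\sqrt\Delta}=\frac{\pi_J(S)\,\mathrm{vol}(J)}{\sqrt\Delta}\le e^{d/2}\pi_J(S).\qquad∎$$

We can now prove the main theorem.

THEOREM 3.1. *There are absolute constants $c,C>0$ such that the following holds for every $n$, every $X\subseteq\mathbb R^n$, every $u\in\mathbb R^n$, every $\gamma>0$ and every distribution $\nu$ on $X$. Run the pruning algorithm on*
$$m\ge C\,(D(u,X,c\gamma)+1)$$
*independent instances from $\nu$. With probability at least $3/5$, the output $v$ satisfies*
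$$\|v\|_0\le m\qquad\text{and}\qquad\nu\{x:\ |v\cdot x-u\cdot x|>\gamma\}\le\tfrac14 ,$$
*and also $|v_i|\le4n\sqrt m\,G\,|u_i|$ for all $i$, where $G=\sup_{x\in X}|u\cdot x|/\gamma$.*

*Proof.* Fix an absolute constant $\theta\le1/160$ so small that
$$\frac\theta2+33\,\theta\ln\frac{2e}{11\theta}\le\frac1{2048}.$$
Take $c$ and $C$ from Lemma 3.4, so that $d\le\theta m$ for every sample. We enlarge $C$ below as needed. Let $k=\lfloor10\theta m\rfloor$.

Say that $v$ *fails* on $x$ if $|v\cdot x-u\cdot x|>\gamma$. By Lemma 3.2 and Markov's inequality, each of the following events has probability at most $1/10$:

* $|S|>k$;
* $v$ fails on more than $m/16$ of the sampled instances;
* $\|h\|_2>4n\sqrt m\,G$.

Call a feature set *misleading* if some vector supported on it fails on at most $m/16$ sampled instances, but fails with probability greater than $1/4$ under $\nu$. It suffices to show that, with probability at most $1/10$, the set $S$ is misleading and has at most $k$ elements.

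Fix a set $J$ of at most $k$ rows, and condition on the instances in $J$. This determines $\pi_J$. The other $m'\ge m/2$ instances are still independent draws from $\nu$.

Now fix a set $S$ with $|S|\le k$. If it is misleading, then some vector supported on it has failure frequency at most $1/8$ on those $m'$ instances. That frequency differs from its failure probability by more than $1/8$.

The failure set of a vector supported on $S$ is a union of two halfspaces, each from a family of VC dimension at most $k+1$. By Sauer's lemma, these sets induce at most $\Phi^2$ patterns on $2m$ points, where $\Phi=(2em/(k+1))^{k+1}$. The Vapnik–Chervonenkis inequality [20] bounds the conditional probability that $S$ is misleading by
$$4\Phi^2e^{-m'/512}\le4\Phi^2e^{-m/1024}.$$
The same bound holds after averaging over $S$ with the weights $\pi_J$.

There are at most $\Phi$ choices of $J$. By Lemma 3.5, the probability that the algorithm draws a misleading set with at most $k$ elements is at most
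$$4\,e^{\theta m/2}\,\Phi^3e^{-m/1024}.$$
For $C\ge1/\theta$ we have $k+1\le11\theta m$, so the choice of $\theta$ bounds this by $4e^{-m/2048}$. That is at most $1/10$ when $C$ is large enough. ∎

In particular, there is always a vector with $O(D(u,X,c\gamma)+1)$ features that meets the guarantee. Wherever it does not fail, it correctly classifies every example on which $u$ has margin greater than $\gamma$.

### 3.4 Small Error and Optimality.

A median reduces the failure probability, and the guarantee can be made to hold for each instance separately. The passage through the minimax theorem follows Moran and Yehudayoff [16].

THEOREM 3.2. *Let $X$ be finite, and let $m=\lceil C(D(u,X,c\gamma)+1)\rceil$. There is a finitely supported distribution $Q$ on vectors with at most $m$ features, each obeying the weight bound of Theorem 3.1, such that*
$$\Pr_{v\sim Q}\big[\,|v\cdot x-u\cdot x|>\gamma\,\big]\le\tfrac14\qquad\text{for every }x\in X .$$
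*If $v^1,\dots,v^r$ are drawn independently from $Q$ and $r$ is odd, then for every $x\in X$ the median of the scores $v^j\cdot x$ is within $\gamma$ of $u\cdot x$ with probability at least $1-e^{-r/8}$.*

*Proof.* Consider the game in which one player picks such a vector $v$, the other picks $x\in X$, and the first loses if $v$ fails on $x$. There are finitely many failure sets, so the game is finite. By Theorem 3.1, every mixed strategy of the second player has a reply that loses with probability at most $1/4$. The minimax theorem gives $Q$.

The median fails only if at least half of the draws fail. Hoeffding's inequality bounds this probability by $e^{-r/8}$. ∎

Thus $O((D+1)\log(1/\epsilon))$ features suffice for error $\epsilon$ under any distribution on $X$, where $D=D(u,X,c\gamma)$. Taking $\epsilon<1/|X|$ gives one fixed set of $O((D+1)\log(2|X|))$ features that serves all of $X$.

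The shattering dimension is also a lower bound, for every constraint and every instance set.

THEOREM 3.3. *Let $r=D(U,X,\gamma)$, and let $1\le k\le n$ satisfy $k\ln(en/k)<r/16$. There is a distribution on labeled instances from $X$, separated with margin $\gamma$ by a vector in $U$, on which every linear classifier with at most $k$ features has error greater than $1/4$.*

*Proof.* Take $r$ shattered instances with the uniform distribution. Since $r\le n$, Sauer's lemma shows that classifiers with at most $k$ features induce at most $(en/k)^{2k}<e^{r/8}$ labelings of them.

A uniformly random labeling agrees with a fixed one on at least $3r/4$ instances with probability at most $e^{-r/8}$. So some labeling is far from all the induced ones. By shattering, $U$ realizes it with margin $\gamma$. ∎

## 4 Comparison of Pruning Methods under an L2 Constraint

We now return to the L2 setting of [19], to show that neither the refitting nor the median can be dispensed with. Throughout this section $\|x\|_2\le1$, and some unit vector separates the data with margin $\gamma$.

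**Deleting the smallest weights.** Fix any $k$. Let $x$ be a unit vector with equal positive entries on $k$ features, and let $x'$ be a unit vector with equal positive entries on $k+1$ other features. Label $x$ and $x'$ positive and their negatives negative.

The maximum margin classifier is $(x+x')/\sqrt2$, and its margin is $1/\sqrt2$. Keeping its $k$ largest weights gives score zero to both $x'$ and $-x'$, so one of them is misclassified. Two features would have classified all four examples. This is consistent with [19], because the deleted weights carry half of the squared norm.

**Linear and nonlinear use of the selected features.** In the worst case, even the best sparse linear classifier is exponentially worse than a median.

THEOREM 4.1. *Let $\gamma\le1/4$ and $k\ge1$. Take the worst case over all dimensions and all distributions as above.*

*(a) The error of the best linear classifier with at most $k$ features is $\Theta(\min\{1,1/(\gamma^2k)\})$.*

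*(b) The error of the best classifier of any form that reads a fixed set of at most $k$ features is $\exp(-\Theta(1+\gamma^2k))$.*

The Appendix contains the proof; the upper bounds use the estimator of [6]. Part (b) shows that the product $D\log(1/\epsilon)$ after Theorem 3.2 cannot be improved in general. Part (a) shows that a single linear classifier can need $D/\epsilon$ features, up to a constant.

## 5 Application to Online Learning in Dynamic Environments

In round $t$, an online learner sees $x_t$, predicts a label, and then receives $y_t$.

Theorem 3.2 prunes any learner whose weight vectors $w_t$ stay in a solid set $U$, when the instances come from a known finite set $X$. In each round we predict with a fresh median for $w_t$, and we leave the learner's updates unchanged. Each prediction reads $O((D(U,X,c\gamma)+1)\log(1/\epsilon))$ features. Over $T$ rounds, the expected number of mistakes is at most $\epsilon T$ plus the expected number of rounds with $y_t(w_t\cdot x_t)\le\gamma$. As in the experiments of [19], the full weight vector is still used for the updates.

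### 5.1 One Learner for All Solid Constraints.

Sparse vectors have short descriptions. This turns feature selection into a mistake bound, for a learner that needs to know neither the constraint nor the instance set.

THEOREM 5.1. *There are absolute constants $c',C'>0$ and a deterministic online learner with the following guarantee. Let $(x_t,y_t)_{t\le T}$ be any sequence with $\|x_t\|_\infty\le1$. Let $u$ be any vector with $\|u\|_\infty\le B$, where $B\ge1$. Put $D=D(u,\{x_1,\dots,x_T\},c')$, and let $V$ be the number of rounds with $y_t(u\cdot x_t)<1$. Then the learner makes at most*
$$8V+C'(D+1)\ln(2nB)$$
*mistakes. Given $k\ge C'(D+1)$ and $\epsilon\in(0,1/2)$, a randomized variant reads only $O(k\log(1/\epsilon))$ features before each prediction, and its expected number of mistakes exceeds this bound by at most $\epsilon T$.*

*Proof.* We use weighted majority [13] over all integer vectors $q\in\mathbb Z^n$. The initial weight of $q$ is $\prod_{i:q_i\ne0}1/(nq_i^2)$. These weights total $(1+\pi^2/(3n))^n\le e^4$.

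Let $\sigma_q(x)\in\{\pm1\}$ be the prediction of $q$, and let $\bar\sigma_t$ be the average of $\sigma_q(x_t)$ under the current weights. The learner predicts the sign of $\bar\sigma_t$. If $y_t\bar\sigma_t\le1/4$, it updates by multiplying the weight of each $q$ by $\exp(y_t\sigma_q(x_t)/8)$. Every mistake triggers an update. By Hoeffding's lemma, an update raises the logarithm of the total weight by at most $1/32+1/128=5/128$.

Apply Theorem 3.2 to $X=\{x_1,\dots,x_T\}$ with $\gamma=1/3$, and set $c'=c/3$. For $v\sim Q$, let $q$ be $nv$ with each entry rounded to the nearest integer. Then $\|q\|_0\le m$ and $|q\cdot x/n-v\cdot x|\le1/2$ on $X$.

We have $G\le3nB$ and $m=O(n)$, so the entries of $q$ are bounded by a fixed power of $2nB$. Hence every such $q$ has initial weight at least $e^{-\Lambda}$, where $\Lambda=O((D+1)\ln(2nB))$.

Suppose $y_t(u\cdot x_t)\ge1$. If $v$ does not fail on $x_t$, then $y_t(q\cdot x_t)/n\ge1-\frac13-\frac12>0$. So $\mathbb E_Q[y_t\sigma_q(x_t)]\ge1/2$. In the other rounds this mean is at least $-1$.

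The logarithm of the total weight is at least the $Q$-average of the logarithms of the individual weights. After $M$ updates, this gives
$$-\Lambda+\frac{8M-24V}{128}\le4+\frac{5M}{128}.$$
Thus $M\le8V+43(\Lambda+4)$.

For the variant, keep only the vectors with $\|q\|_0\le k$. The same bound on $M$ holds. Predict by the majority of $r$ vectors drawn from the current weights, and update as before once the label arrives. In a round with no update, Hoeffding's inequality bounds the probability of a mistake by $e^{-r/32}$. Take $r=\lceil32\ln(1/\epsilon)\rceil$. ∎

The learner is not computationally efficient, and its updates use the whole instance. Its mistake bound is close to the best possible. Random labels on a shattered set force any learner to make $D(U,X,1)/2$ mistakes in expectation, on data that $U$ separates with margin 1.

Both parts of the logarithm are needed. A threshold on the feature index, or on the value of one feature, has constant shattering dimension. Binary search nevertheless forces $\Omega(\log n)$ mistakes in the first case and $\Omega(\log B)$ in the second.

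By Lemma 2.1, this one learner recovers the Perceptron and Winnow bounds up to the logarithm, and the dimension bound of the halving algorithm. In the L1-constrained setting of [19], with $\|u\|_1\le\beta$, $\|x\|_2\le R$ and a fixed target, it makes $O(\beta R\log(2n\beta R))$ mistakes, compared with $\beta^2R^2$ there. We do not claim these special cases as new.

Earlier comparisons of online and batch learning for structured norms [9, 10] concern regret and global Rademacher-type averages. The mistake bounds they give can be polynomial in $B$ even when $D$ is constant.

### 5.2 Drifting Targets.

Let $u_1,\dots,u_T$ be a sequence of targets, with $u_0=0$. Say that a sequence $w_1,\dots,w_T$, with $w_0=0$, *moves no more than* $(u_t)$ if
$$|w_{t,i}-w_{t-1,i}|\le|u_{t,i}-u_{t-1,i}|\qquad\text{for all }t\text{ and }i.$$

THEOREM 5.2. *For each horizon $T$ there is a deterministic online learner with the following guarantee. Suppose $\|x_t\|_\infty\le1$ and $\|u_t-u_{t-1}\|_\infty\le B$ for all $t$, where $B\ge1$. Let $V$ count the rounds with $y_t(u_t\cdot x_t)<1$. Let $D$ be the largest size of a set of rounds whose instances can be labeled in every way, with margin $c'$, by sequences that move no more than $(u_t)$. Then the learner makes at most $8V+C'(D+1)\ln(2nTB)$ mistakes.*

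*Proof.* Replace $x_t$ by the vector $\tilde x_t\in\mathbb R^{nT}$ consisting of $t$ copies of $x_t$ followed by zeros. Put $\tilde u=(u_1-u_0,\dots,u_T-u_{T-1})$. Then $\tilde u\cdot\tilde x_t=u_t\cdot x_t$. The vectors in $\mathrm{Box}(\tilde u)$ are exactly the increments of the sequences that move no more than $(u_t)$. Apply Theorem 5.1. ∎

This covers bounds on the speed or the path length of the target in any $L_p$ norm, and bounds on the number of weights that change. Random labels on the $D$ shattered rounds force $D/2$ expected mistakes, and they are fitted with margin $c'$ by a target obeying the same drift bound. So in these models, choosing instances adaptively gains at most a logarithmic factor over fixing them in advance, up to the constant in the margin.

## 6 Conclusions And Further Work

Every solid constraint has a feature selection effect. The number of features it needs is at most a constant times its shattering dimension at a constant fraction of the margin. Up to logarithms and that constant, the same dimension bounds the number of features from below and determines the optimal number of online mistakes.

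Two questions remain. First, our constants are large, and the pruned vector need not satisfy the original constraint. It would be useful to know how close $c$ can be to 1, and when the constraint can be approximately kept.

Second, the pruning algorithm runs in polynomial time, but the learner of Theorem 5.1 does not. An efficient version for all solid sets would learn sparse halfspaces attribute-efficiently, a long-standing open problem [5]. The case of convex solid sets may be more tractable.

## Appendix – Detailed Proofs

**Proof of Lemma 3.2**

*Proof.* Let $A$ have columns $a_i/\sqrt{s_i}$, and put $L=A^\top A$. Write $L_S$ for the principal submatrix on $S$. Then $K=I+AA^\top$ and
$$\det K=\det(I+L)=\sum_S\det L_S,\qquad P(S)=\frac{\det L_S}{\det K}.$$

For this distribution, the probability that the random set contains a given set $S$ is the principal minor on $S$ of $L(I+L)^{-1}=A^\top K^{-1}A$ [12]. This matrix is positive semidefinite with diagonal entries $\tau_i\le s_i$. Hence $\mathbb E|S|=\sum_i\tau_i\le d$, and Hadamard's inequality gives $P(S)\le s^S$.

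Let $z=Z\mathbf 1$. The Gram determinant of the columns of $A_S$ together with $z$ is $\det L_S\cdot\operatorname{dist}(z,\operatorname{span}A_S)^2$. Its sum over all $S$ is
$$\det(K+zz^\top)-\det K=\det K\cdot z^\top K^{-1}z .$$
So $\mathbb E\|Zh-z\|_2^2=z^\top K^{-1}z$. Now $z=Ab$ with $b_i=\sqrt{s_i}$, and $A^\top K^{-1}A\preceq I$. Therefore $z^\top K^{-1}z\le\|b\|_2^2=d$.

The least squares coefficients for $A_S$ are the numbers $\sqrt{s_i}\,h_i$. They form the vector $L_S^{-1}A_S^\top z$, whose squared norm is at most $\operatorname{tr}(L_S^{-1})\|z\|_2^2$. Moreover,
$$\sum_{S:\,P(S)>0}\det L_S\cdot\operatorname{tr}(L_S^{-1})\le\sum_S\sum_{i\in S}\det L_{S\setminus\{i\}}\le n\det K .$$
Since $s_i\ge1/n$, we get $\mathbb E\|h\|_2^2\le n^2\|z\|_2^2$. ∎

**Proof of Lemma 3.4**

*Proof.* Say that a set $\mathcal F\subseteq\mathbb R^m$ *splits* a set $J$ of coordinates with gap $\eta$ if there are levels $\ell_j$ with the following property. For every $y\in\{\pm1\}^J$, some $f\in\mathcal F$ has $y_j(f_j-\ell_j)\ge\eta/2$ for all $j\in J$.

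We use Theorem 1 of Mendelson and Vershynin [15], which gives absolute constants $c_0,C_0>0$ such that the following holds. Let $0<t<1$. If $\mathcal F\subseteq[-1,1]^m$ splits no $D+1$ coordinates with gap $c_0t$, then $\mathcal F$ has a Euclidean $t\sqrt m$-net of size at most $(2/t)^{C_0D}$.

Put $\delta=\theta/168$. Choose $\lambda\ge1$ with $\frac12\mathbb E(|g_1|-\lambda)_+^2\le\delta$. Let $c=c_0\delta/2$ and $D=D(u,X,c\gamma)$.

Write $\bar f$ for $f$ with each entry clipped to $[-\lambda,\lambda]$. Suppose $|f_j|=\lambda+\eta$ with $\eta>0$. Then
$$g_j(f_j-\bar f_j)-\tfrac12f_j^2\le(|g_j|-\lambda)\eta-\tfrac12\eta^2\le\tfrac12(|g_j|-\lambda)_+^2 .$$
The same final bound is immediate when $|f_j|\le\lambda$. Summing over $j$,
$$\omega\le\delta m+\mathbb E\max_{f\in\mathcal Z}g\cdot\bar f .$$

Suppose the clipped set splits $J$ with gap $c_0\delta$. For $y\in\{\pm1\}^J$, let $f,f'\in\mathcal Z$ be the witnesses for $y$ and $-y$. Clipping is monotone and 1-Lipschitz, so $y_j(f_j-f'_j)\ge c_0\delta$ on $J$. The vector $(f-f')/2$ belongs to $\mathcal Z$. Hence $\mathrm{Box}(u)$ shatters the instances in $J$ with margin $c\gamma$, and $|J|\le D$.

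Apply the cited theorem to the clipped set divided by $\lambda$, with $t=\delta/\lambda$. We obtain a $\delta\sqrt m$-net of the clipped set, inside $[-\lambda,\lambda]^m$, of size at most $(2\lambda/\delta)^{C_0D}$. The Gaussian maximal inequality gives
$$\mathbb E\max_{f\in\mathcal Z}g\cdot\bar f\le\delta m+\lambda\sqrt{2C_0\,mD\ln(2\lambda/\delta)} .$$
This is at most $2\delta m$ when $m\ge C(D+1)$ and $C$ is large enough. Then $\omega\le3\delta m$, and Lemma 3.3 gives $d\le1+\theta m/2$. Taking also $C\ge2/\theta$ completes the proof. ∎

**Proof of Theorem 4.1**

*Proof.* Let $u$ be the separating unit vector, and draw a feature $i$ with probability $u_i^2$. The estimate $x_i/u_i$ has mean $u\cdot x$ and second moment at most 1. By Chebyshev's inequality, the average of $k$ such estimates is off by $\gamma$ or more with probability at most $1/(\gamma^2k)$. Some fixed choice of the draws therefore gives the upper bound in (a).

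For (b), take the median of an odd number $r$ of averages, each of $\lceil4/\gamma^2\rceil$ estimates. Its error is at most $e^{-r/8}$. When $k$ is too small for one average, the better constant prediction has error at most $1/2$.

For the lower bounds, let $y$ be a uniform sign and put
$$x_i=\frac{y\gamma(2+\xi_i)}{\sqrt n}.$$
Here the $\xi_i$ are independent, identically distributed and symmetric, with $\gamma^2\,\mathbb E\xi_i^2\le1/2$. As $n\to\infty$, the probability tends to 1 that $\|x\|_2\le1$ and that the unit vector $\mathbf 1/\sqrt n$ has margin at least $\gamma$. Conditioning on this event changes the error of every classifier by $o(1)$, uniformly. It therefore suffices to bound the errors before conditioning.

For (b), take $\xi_i\sim\mathcal N(0,1/(2\gamma^2))$. The Bayes error from any $k$ features is the probability that a standard Gaussian exceeds $\gamma\sqrt{8k}$. This is $\exp(-O(1+\gamma^2k))$.

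For (a), put $a=\min\{1,1/(50\gamma^2k)\}$. Let $\xi_i$ be a Cauchy variable of scale $a$, conditioned on $|\xi_i|\le16k$. The excluded event has probability at most $a/(8\pi k)$. It follows that $\mathbb E\xi_i^2\le11ak$, so $\gamma^2\,\mathbb E\xi_i^2\le1/2$.

A nonzero $w$ errs whenever $\sum_iw_i\xi_i<-2\|w\|_1$. For unconditioned Cauchy variables, this sum is Cauchy with scale $a\|w\|_1$. The event then has probability $\arctan(a/2)/\pi\ge0.46\,a/\pi$. If $w$ has at most $k$ features, the conditioning changes this probability by at most $a/(8\pi)$. So $w$ has error at least $a/10$. The zero vector has error $1/2$. ∎
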